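# Singular optimal Robin coefficients with smooth data in dimension seven and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazari and Privat proved that a Robin coefficient maximising the compliance, under pointwise and integral constraints, is the characteristic function of a measurable subset of the boundary. We show that this subset need not be smooth, even when all the data are. In the unit ball of $\mathbb R^d$, for every $d\ge7$, we construct a positive $C^\infty$ source and a volume constraint for which the maximiser is unique and its interface is singular along a sphere of dimension $d-7$. The compliance also satisfies a global quadratic stability estimate at this maximiser. The singularity is modelled on the Simons cone of $\mathbb R^3\times\mathbb R^3$. The proof combines a stability inequality for this cone, a deformation that solves the optimality system to infinite order at the singular set, and a source that excludes distant competitors.

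**Keywords:** Robin boundary conditions, bilinear optimal control, shape optimisation, unstable free boundary problems, Simons cone.

**AMS classification:** 49Q10, 49N60, 35R35.

## 1. Introduction

### 1.1. Scope of the article

#### 1.1.1. Informal presentation

Suppose that a prescribed proportion of the boundary of a heated body can be insulated, while the rest exchanges heat through a Robin condition. Mazari and Privat [14] showed that, for several maximisation problems, mixing the two conditions is never optimal: every maximiser is *bang-bang*, of the form $\mathbf 1_{\Gamma^*}$. Their theorems give a measurable set $\Gamma^*$.

We ask how far this conclusion can be improved when the data are smooth. For the compliance, we give a lower bound on the size of the singular set that any regularity theorem must allow.

#### 1.1.2. Problem under consideration

**Admissible class.** Throughout, $\Omega$ is the unit ball of $\mathbb R^d$ and $d\ge7$. For $V_0\in(0,\mathcal H^{d-1}(\partial\Omega))$, set
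$$\mathcal B(\partial\Omega)=\Big\{\beta\in L^\infty(\partial\Omega):\ 0\le\beta\le1,\ \int_{\partial\Omega}\beta=V_0\Big\}.$$

**State equation and criterion.** Given a source $f$, let $u_\beta$ solve
$$-\Delta u_\beta=f\ \text{ in }\Omega,\qquad \partial_\nu u_\beta+\beta u_\beta=0\ \text{ on }\partial\Omega.\tag{$\mathbf E_\beta$}$$
We study
$$\max_{\beta\in\mathcal B(\partial\Omega)}\mathcal F(\beta),\qquad \mathcal F(\beta)=\int_\Omega fu_\beta.\tag{$\mathbf Q_{\max}$}$$
If $f$ is bounded, non-negative and non-zero, all solutions are bang-bang [14, Theorem 5(i)].

**Geometric notation.** We write $X=(x,\hat x)\in\mathbb R^6\times\mathbb R^{d-6}$ and $x=(x',x'')\in\mathbb R^3\times\mathbb R^3$. Set
$$q(x)=|x'|^2-|x''|^2,\qquad \mathcal C=\{q=0\}\subset\mathbb R^6,\qquad S=\partial\Omega\cap\{x=0\}.$$
The set $S$ is a sphere of dimension $d-7$, which is a pair of points when $d=7$.

### 1.2. Main result

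**Theorem 1.** *Let $d\ge7$ and let $\Omega$ be the unit ball of $\mathbb R^d$. There exist $f\in C^\infty(\overline\Omega)$ with $f>0$, a volume $V_0\in(0,\mathcal H^{d-1}(\partial\Omega))$ and an open set $\Gamma^*\subset\partial\Omega$ of measure $V_0$ with the following properties.*

*(i) There is $c>0$ such that*
$$\mathcal F(\beta)\le\mathcal F(\mathbf 1_{\Gamma^*})-c\,\|\beta-\mathbf 1_{\Gamma^*}\|_{L^1(\partial\Omega)}^2\qquad\text{for all }\beta\in\mathcal B(\partial\Omega).$$
*In particular, $\mathbf 1_{\Gamma^*}$ is the unique solution of $(\mathbf Q_{\max})$.*

*(ii) The set $\partial\Gamma^*\setminus S$ is a smooth hypersurface of $\partial\Omega$. Near $S$,*
$$\Gamma^*=\{X\in\partial\Omega:\ q(\Phi^{-1}(x))<0\},$$
*where $\Phi$ is a local $C^1$ diffeomorphism of $\mathbb R^6$ with $\Phi(0)=0$ and $D\Phi(0)=I$.*

The singular set of the interface is therefore exactly $S$, and the tangent cone there is $\mathcal C\times\mathbb R^{d-7}$. The link of $\mathcal C$ is $\mathbb S^2\times\mathbb S^2$, so local homology shows that the interface is not even a topological manifold at these points.

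**Remark.** The source is constructed together with $\Gamma^*$, and $V_0$ is close to $\mathcal H^{d-1}(\partial\Omega)$. We do not prove that seven is the first dimension in which singularities occur. We do not treat the non-energetic criteria of [14].

### 1.3. Comments on the proof and technical context

The optimality conditions require $u_{\beta^*}$ to be constant on $\partial\Gamma^*$. At small scales, the problem amounts to maximising an attractive Riesz energy on the boundary. Three issues arise.

**Stability of the cone.** In Section 3 we show that any bounded modification of $\{q>0\}$ lowers this energy by a definite amount. We reduce the inequality to $\mathbb S^5$, and then to a rearrangement inequality on $\mathbb S^3$.

**Smoothness of the source.** The cone is critical for the limiting energy because exchanging $x'$ and $x''$ exchanges the two phases. The bilinear term $\beta u$ breaks this symmetry, and a smooth source cannot absorb arbitrary errors of the form $|x|^k\log^j|x|$. We cancel these errors at every order by bending the cone (Section 4.1). A second iteration removes the errors along the regular part of the interface (Section 4.4).

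**Global optimality.** When the interface moves by a distance $t$, the linear and quadratic terms in the expansion of $\mathcal F$ are both of order $t^2|\log t|$. The gain from Section 3 is only of order $t^2$. We must therefore preserve an exact cancellation while bending the cone (Section 4.2). A source concentrated near $S$ then rules out competitors away from the vertex (Sections 4.3 and 4.5).

### 1.4. Related works and bibliographical references

**Unstable free boundaries.** For interior problems in the plane, regularity of minimisers is due to Monneau and Weiss [15] and to Chanillo, Kenig and To [7]. Singular solutions that are not minimisers appear in [2]. Ferreri, Mazari-Fouquer and Prunier [10] develop a regularity theory for distributed bilinear controls.

The local model for boundary controls is the thin unstable obstacle problem of Allen and Smit Vega Garcia [1]. They construct singular solutions and leave open whether minimisers can be singular. We know of no earlier example of a singular maximiser for $(\mathbf Q_{\max})$.

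**Minimising cones.** The Simons cone of $\mathbb R^8$ minimises the perimeter [4], the fractional perimeters [16, 8], and all radial non-local perimeters [9]. A Lawson cone in $\mathbb R^7$ minimises fractional perimeters of small order [18]. These results concern translation-invariant energies with prescribed exterior data. They do not cover dimension six, so we prove the inequality that we need.

**Methods.** Our general plan comes from the theory of minimal surfaces. There, cones are perturbed in [6], strict minimality is exploited in [11], and singular global minimisers are built in [19]. We also use the non-local calibration identity of Cabré [5] and Pagliari [17], and expansions of Kondrat'ev type [13]. The radial reduction in Section 3 refines a standard argument for sharp Hardy inequalities, as in [12].

## 2. Preliminary material

We fix $\gamma=3/4$ and $p>4d$. The ball of radius $R$ centred at the origin of $\mathbb R^6$ is denoted by $B_R$. *Invariant* means invariant under $O(3)\times O(3)\times O(d-6)$, or under $O(3)\times O(3)$ for functions on $\mathbb R^6$. We write
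$$K(y)=\frac{3}{8\pi^3}|y|^{-5}$$
for the kernel of $(-\Delta)^{-1/2}$ on $\mathbb R^6$.

**Boundary operators.** Let $\Lambda$ be the Dirichlet-to-Neumann operator of the ball. For a dimensional constant $c>0$,
$$\Lambda w(X)=c\ \mathrm{p.v.}\!\int_{\partial\Omega}\frac{w(X)-w(Y)}{|X-Y|^d}\,dY.\tag{2.1}$$
Set $G_\beta=(\Lambda+\beta)^{-1}$ and $G=(\Lambda+1)^{-1}$. Their kernels are symmetric and non-negative.

We use the following standard facts [21]. The operator $G$ is a classical pseudodifferential operator of order $-1$ with principal symbol $|\xi|^{-1}$. In particular, $G(X,Y)\le C|X-Y|^{2-d}$. Operators of order $-1$ map $L^\infty$ to $C^\gamma$, and $C^s$ to $C^{s+1}$ for non-integer $s>0$. Their commutators with smooth vector fields have order $-1$. We also use the $W^{1,p}$ theory of Neumann and Robin problems with smooth coefficients and data in $(W^{1,p'})^*$.

**Reduction to six variables.** The projection $X\mapsto x$ sends the surface measure to $c_d\,b(x)\,dx$, where $b=(1-|x|^2)^{(d-8)/2}$. For functions of $x$ supported in $B_{1/2}$, write
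$$Gh(x)=\int k(x,\bar x)h(\bar x)b(\bar x)\,d\bar x.$$
The kernel $k$ is symmetric and non-negative. The reduced operator is pseudodifferential in $x$: modulo a smoothing operator, its symbol is that of $G$ with the frequencies along the $O(d-6)$-orbits set to zero. Its principal symbol at $x=0$ is $|\xi|^{-1}$. Hence, on $B_{1/2}\times B_{1/2}$,
$$\big|(\partial_x+\partial_{\bar x})^\alpha\partial_x^{\alpha'}\big(k(x,\bar x)-K(x-\bar x)\big)\big|\le C\,(|x|+|\bar x|)^{1-|\alpha|}\,|x-\bar x|^{-5-|\alpha'|}.\tag{2.2}$$

The next three lemmas are proved in Appendix A.

**Lemma 2.** *If $g\in C^\infty(\partial\Omega)$ is positive, there is a positive $f\in C^\infty(\overline\Omega)$ such that $\mathcal F(\beta)-\langle g,G_\beta g\rangle_{L^2(\partial\Omega)}$ does not depend on $\beta$.*

**Lemma 3.** *Let a compact group of orthogonal transformations act on $\mathbb R^6$ or on $\partial\Omega$. Let $\mathcal K\ge0$ be a kernel invariant under its diagonal action. If $0\le h\le1$ and $a$ is the average of $h$ over the group, then*
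$$\iint h(X)h(Y)\mathcal K(X,Y)\le\iint\min(a(X),a(Y))\,\mathcal K(X,Y).$$

**Lemma 4.** *If $0\le\beta\le1$ and $\int_{\partial\Omega}(1-\beta)$ is smaller than a dimensional constant, then*
$$0\le G_\beta(X,Y)-G(X,Y)\le C|X-Y|^{3-d}.$$

To pass from sets to functions we use the layer-cake formula
$$\min(a(X),a(Y))=\int_0^\infty\mathbf 1_{\{a>s\}}(X)\,\mathbf 1_{\{a>s\}}(Y)\,ds.\tag{2.3}$$

## 3. A stability inequality for the cone

Let $\sigma=\operatorname{sgn}q$ and
$$v_{\mathcal C}(y)=\lim_{R\to\infty}\int_{B_R}K(y-\bar y)\sigma(\bar y)\,d\bar y.$$
The limit exists because $\sigma$ is even and has zero mean on spheres. The function $v_{\mathcal C}$ is continuous, invariant and homogeneous of degree one. It is odd under $x'\leftrightarrow x''$, so it vanishes on $\mathcal C$.

**Proposition 5.** *For every bounded measurable $A\subset\{\pm q>0\}$,*
$$\iint_{A\times A}K(y-\bar y)\le\int_A\Big(\pm v_{\mathcal C}-\frac1{250}\operatorname{dist}(\cdot,\mathcal C)\Big).$$

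*Proof.* By symmetry we take the sign $+$. By Lemma 3 and (2.3), we may assume that $A$ is invariant.

We give $\mathbb S^5$, whose area is $\pi^3$, its uniform probability measure. Let $M_s$ be the operator with kernel $|\xi-s\bar\xi|^{-5}$. If $Y$ is a spherical harmonic of degree $l$ and $1-l<a<6$, then
$$\frac38\int_0^\infty s^{5-a}M_sY\,ds=\frac12\,\frac{\Gamma(\frac{l+6-a}2)\,\Gamma(\frac{l+a-1}2)}{\Gamma(\frac{l+a}2)\,\Gamma(\frac{l+7-a}2)}\,Y.$$
For $1<a<6$ this follows from the Fourier transform of $|y|^{-a}Y$ [20, Chapter IV]. The remaining range follows by analytic continuation.

Put $n=l+2$. Taking $a=3$ and using $M_{1/s}=s^5M_s$, we see that
$$L:=\frac38\int_0^1(s+s^2)M_s\,ds\quad\text{has multiplier }\frac1n.\tag{3.1}$$
Taking $a=0$, we see that
$$v_{\mathcal C}|_{\mathbb S^5}\ \text{ is obtained from $\sigma$ by the multiplier }\ \frac{n(n^2-4)}{(n^2-1)(n^2-9)}.\tag{3.2}$$
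On $\mathbb S^5$, the function $q$ has density $\frac2\pi\sqrt{1-q^2}$. The invariant harmonics are therefore the Chebyshev polynomials of the second kind $\mathsf U_j(q)$. They are orthonormal and have degree $l=2j$.

**Step 1: reduction to the sphere.** Let $h_r(\xi)=\mathbf 1_A(r\xi)$, and let $m_r\in[0,1/2]$ be its mean. In polar coordinates,
$$\pi^{-3}\iint_{A\times A}K=\frac38\int_0^\infty r^6\int_0^12s^5\langle h_r,M_sh_{sr}\rangle\,ds\,dr.$$
Writing $M_s[h]=\langle h,M_sh\rangle$, we have
$$2s^5\langle h_r,M_sh_{sr}\rangle=s^2M_s[h_r]+s^8M_s[h_{sr}]-s^2M_s[h_r-s^3h_{sr}].$$

For $s<1$, the kernel of $M_s$ is a power series in $\xi\cdot\bar\xi$ with positive coefficients. Thus $M_s$ is a non-negative operator. Its eigenvalue on constants is at least $1$, because $|y|^{-5}$ is subharmonic away from $0$. It follows that
$$M_s[h_r-s^3h_{sr}]\ge(m_r-s^3/2)_+^2.$$
For $0\le m\le1/2$, we have $\frac38\int_0^1s^2(m-s^3/2)_+^2\,ds=m^3/12$. Changing the variable $sr$ to $r$ in the term containing $M_s[h_{sr}]$ gives
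$$\pi^{-3}\iint_{A\times A}K\le\int_0^\infty r^6\Big(\langle h_r,Lh_r\rangle-\frac{m_r^3}{12}\Big)dr.\tag{3.3}$$

**Step 2: rearrangement.** We claim that every invariant $D\subset\mathbb S^5\cap\{q>0\}$ of measure $m$ satisfies
$$\langle\mathbf 1_D,L\mathbf 1_D\rangle-\frac{m^3}{12}\le\int_D\Big(L\sigma+\frac q\pi\Big).\tag{3.4}$$

The law of $q$ is also the law of a coordinate on $\mathbb S^3$. We may thus identify invariant functions on $\mathbb S^5$ with zonal functions on $\mathbb S^3$. Under this identification, $L$ is the operator with kernel $\frac12|z-\bar z|^{-2}$. Indeed, by the generating function of the $\mathsf U_j$, this kernel has eigenvalues $1/(2j+2)$, as in (3.1).

Write $q=\cos\phi$. Summing the eigenfunction expansion, the potential of the cap $\{\bar\phi<\phi\}$ at its edge is
$$\frac1{2\pi\sin\phi}\int_0^\phi\log\frac{\sin\frac{\phi+\bar\phi}2}{\sin\frac{\phi-\bar\phi}2}\,\sin\bar\phi\,d\bar\phi=\frac\phi{2\pi}.$$
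To evaluate the integral, integrate by parts with the primitive $\cos\phi-\cos\bar\phi$. Consequently, a cap $F^*$ centred at $q=1$ has energy $\langle\mathbf 1_{F^*},L\mathbf 1_{F^*}\rangle=\frac1\pi\int_{F^*}\phi$.

For a kernel that decreases with the distance, caps maximise the energy among subsets of a sphere with given measure [3]. We apply this on $\mathbb S^3$ to $\{q>0\}\setminus D$. Let $D^*=\{0<q<q_m\}$ be the band of measure $m$. Expanding the energy and using $2L\mathbf 1_{\{q>0\}}=\frac12+L\sigma$, we obtain
$$\langle\mathbf 1_D,L\mathbf 1_D\rangle-\int_DL\sigma\le\int_{D^*}\Big(\frac12-\frac\phi\pi\Big)=\frac1\pi\int_{D^*}\arcsin q.$$

Since $\int_Dq\ge\int_{D^*}q$, it remains to bound $\frac1\pi\int_0^m(\arcsin q_s-q_s)\,ds$. The map $s\mapsto q_s$ is convex and vanishes at $0$, and $(\arcsin q-q)/q^2$ increases with $q$. Hence $(\arcsin q_s-q_s)/s^2$ increases with $s$. Comparing with $m=1/2$,
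$$\frac1{\pi m^3}\int_0^m(\arcsin q_s-q_s)\,ds\le\frac{16}{\pi^2}\int_0^{\pi/2}(\alpha-\sin\alpha)\cos^2\alpha\,d\alpha=1-\frac{28}{3\pi^2}<\frac1{12}.$$
This proves (3.4).

**Step 3: comparison of the potentials.** Direct integration gives
$$\sigma=\sum_{j\ge1}\frac{8j(-1)^{j-1}}{\pi(4j^2-1)}\,\mathsf U_{2j-1}(q).$$
By (3.1) and (3.2), on $\mathbb S^5$,
$$v_{\mathcal C}-L\sigma=\frac q\pi\sum_{j\ge1}(-1)^{j-1}a_j\frac{\mathsf U_{2j-1}(q)}{2jq},\qquad a_j=\frac{12n(2n^2-3)}{(n^2-1)(n^2-4)(n^2-9)}\bigg|_{n=4j}.$$
The quotient $\mathsf U_{2j-1}(q)/(2jq)=\mathsf U_{j-1}(2q^2-1)/j$ has modulus at most $1$, and equals $1$ for $j=1$.

We have $a_1=116/105>1.104$ and $a_2=40/693$. The sequence $j^3a_j$ decreases, since each of the factors $\frac{n^2}{n^2-1}$, $\frac{2n^2-3}{n^2-4}$ and $\frac{n^2}{n^2-9}$ does. Therefore
$$\sum_{j\ge2}a_j\le8a_2\sum_{j\ge2}j^{-3}<0.462\times0.203<0.094.$$
Thus $v_{\mathcal C}-L\sigma\ge1.01\,q/\pi$ on $\mathbb S^5\cap\{q>0\}$. Together with (3.3) and (3.4), this yields
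$$\iint_{A\times A}K\le\int_A\Big(v_{\mathcal C}-\frac{q(y)}{100\pi|y|}\Big).$$
Finally, $q(y)/|y|\ge|y'|-|y''|=\sqrt2\operatorname{dist}(y,\mathcal C)$ on $\{q>0\}$. ∎

## 4. Proof of Theorem 1

We construct an insulated set $N\subset\partial\Omega$ and a boundary state $u$ equal to $1$ on $\partial N$. With $\Gamma^*=\partial\Omega\setminus\overline N$, the datum $g=(\Lambda+\mathbf 1_{\Gamma^*})u$ will be smooth and positive. Lemma 2 then supplies the source.

A function is called *flat* if it is $O(\operatorname{dist}(\cdot,S)^n)$ for every $n$. A functional in $(W^{1,p'})^*$ is called flat if its norm on test functions supported within distance $\rho$ of $S$ is $O(\rho^n)$ for every $n$.

### 4.1. The shape of the interface near the singular set

Near $S$ we use the variables $x$ and $z=\sqrt{1-|x|^2}-|\hat x|\ge0$, and we put $R=|(x,z)|$. The set $S$ corresponds to the origin. For functions of $(x,z)$, the Dirichlet form of $\Omega$ is $c_d\int\mathbf a\nabla U\cdot\nabla\varphi$, where the matrix $\mathbf a$ is smooth and $\mathbf a(0)=I$.

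Given a function $\theta(R)$, define
$$\Phi(x,z)=\big((1+\theta(R))x',\ (1-\theta(R))x'',\ z\big).$$
Pulling back by $\Phi$ replaces $\mathbf a$ and $b$ by
$$\mathbf a_\theta=\det D\Phi\,(D\Phi)^{-1}(\mathbf a\circ\Phi)(D\Phi)^{-T},\qquad b_\theta=(b\circ\Phi)\det D\Phi.$$

**Proposition 6.** *Near the origin there exist a function $\theta$, smooth for $R>0$, and an invariant function $U$ such that:*

1. *$|\theta^{(j)}(R)|\le C_jR^{\gamma-j}$ and $(R\partial_R)^jU\in W^{1,p}$ for every $j\ge0$;*
2. *$U=1$ on $\mathcal C\times\{0\}$;*
3. *the functional $\varphi\mapsto\int_{\{z>0\}}\mathbf a_\theta\nabla U\cdot\nabla\varphi+\int_{\{z=0,\,q<0\}}b_\theta U\varphi$ is flat.*

*Proof.* We say that a function has *degree $k$* if it is a finite sum of terms $R^k(\log R)^jY_j$, where each $Y_j$ is a function on the hemisphere $\mathbb S^6_+$. We look for formal series
$$\theta\sim\sum_{k\ge1}\theta_k,\qquad U\sim\sum_{k\ge0}U_k,\qquad U_0=1.$$
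Here $\theta_k$ is radial of degree $k$, and $U_k$ has degree $k$ with invariant coefficients in $W^{1,p}(\mathbb S^6_+)$.

Then $\mathbf a_\theta\sim\sum\mathbf a_k$ and $b_\theta\sim\sum b_k$, with smooth angular coefficients, $\mathbf a_0=I$ and $b_0=1$. For test functions supported away from the origin, the equation of order $k$ is
$$\int\nabla U_k\cdot\nabla\varphi=-\sum_{i=1}^{k-1}\int\mathbf a_i\nabla U_{k-i}\cdot\nabla\varphi-\sum_{i=0}^{k-1}\int_{\{z=0,\,q<0\}}b_iU_{k-1-i}\,\varphi.\tag{4.1}$$
We must solve it with $U_k=0$ on $\mathcal C\times\{0\}$.

**Homogeneous problems.** Consider a right-hand side $\int\mathbf f\cdot\nabla\varphi+\int_{\{z=0\}}g\varphi$ that respects the symmetries. Assume that $\mathbf f$ and $g$ are homogeneous of degree $\lambda-1\in\mathbb C$, with angular parts in $L^p$ and $L^\infty$ respectively. Then $R^\lambda Y$ is a solution if
$$(-\Delta_N-\lambda(\lambda+5))Y=\ell,\qquad\ell(\phi)=\int_{\mathbb S^6_+}\big(\mathbf f_T\cdot\nabla\phi-(\lambda+5)\mathbf f_R\,\phi\big)+\int_{\mathbb S^5}g\phi.\tag{4.2}$$
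Here $\Delta_N$ is the Neumann Laplacian of the hemisphere, and $\mathbf f_T,\mathbf f_R$ are the tangential and radial components.

The inverse of the operator in (4.2) is meromorphic in $\lambda$, with values in the bounded maps from $(W^{1,p'})^*$ to $W^{1,p}\subset C^0$. Multiplying the data and the solution by $j!(\lambda-k)^{-j-1}$ and taking residues at $\lambda=k$ treats data containing $(\log R)^j$. Hence (4.1) always has a solution of degree $k$. Since the link of $\mathcal C$ is a single orbit, its trace on $\mathcal C\times\{0\}$ is $R^k$ times a polynomial in $\log R$.

**Order one.** The boundary condition is $-\partial_zU_1=(\sigma-1)/2$. Invariant homogeneous harmonic polynomials that satisfy the Neumann condition have even degree. So (4.2) is uniquely solvable among invariant functions when $\lambda=1$. By uniqueness, $U_1-z/2$ is odd under $x'\leftrightarrow x''$. Thus $U_1$ vanishes on $\mathcal C\times\{0\}$.

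**Order $k\ge2$.** Suppose that $U_1,\dots,U_{k-1}$ and $\theta_1,\dots,\theta_{k-2}$ have been chosen. The only new coefficient in (4.1) is $\theta_{k-1}$. With $\mathbf v=\theta_{k-1}(R)(x',-x'',0)$, its contribution to the right-hand side is
$$-\int\big((\operatorname{div}\mathbf v)I-D\mathbf v-D\mathbf v^T\big)\nabla U_1\cdot\nabla\varphi-\int_{\{z=0,\,q<0\}}(\operatorname{div}\mathbf v)\,\varphi.\tag{4.3}$$
We show that this contribution can produce any trace of degree $k$.

Replace $\theta_{k-1}$ by $R^{\lambda-1}$ in (4.3), and let $R^\lambda Y_\lambda$ be the corresponding solution. Its trace on the cone is $m(\lambda)R^\lambda$, where $m$ is meromorphic. Since $\operatorname{div}\mathbf v=(\lambda-1)R^{\lambda-3}q$, formula (4.2) at $\lambda=-5$ gives
$$\ell(1)=6\int_{\mathbb S^5\cap\{q<0\}}q\ne0.$$
Hence $Y_\lambda$ has a pole at $-5$ whose residue is a non-zero constant function. In particular, $m\not\equiv0$.

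Let $c(\lambda)=j!(\lambda-k)^{-j-1}/m(\lambda)$. The choice $\theta_{k-1}=\operatorname{Res}_{\lambda=k}c(\lambda)R^{\lambda-1}$ produces the solution $\operatorname{Res}_{\lambda=k}c(\lambda)R^\lambda Y_\lambda$, whose trace is $R^k(\log R)^j$. A linear combination of these choices cancels the trace of $U_k$. We may take real parts throughout.

**Summation.** As in Borel's lemma, multiply the terms of order $k\ge1$ by cut-offs $\zeta(R/\rho_k)$, where $\rho_k\to0$ fast enough. The resulting sums have the prescribed expansions, also after applying any power of $R\partial_R$. This gives (1). Property (2) holds term by term.

By (4.1), the functional in (3) is flat on test functions that vanish near the origin. Such functions are dense in $W^{1,p'}$, and (3) follows. ∎

From now on, $\Phi$ also denotes the restriction of this map to $\{z=0\}$. It is a $C^{1+\gamma}$ diffeomorphism near $0$ that commutes with $O(3)\times O(3)$. It is smooth away from $0$, and
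$$|\partial^\alpha(\Phi-\mathrm{id})(x)|\le C_\alpha|x|^{1+\gamma-|\alpha|}.\tag{4.4}$$

### 4.2. The candidate set and its stability

**Closing up the cone.** For $y\in\mathbb R^6$, write $r=|y|$. Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$, $\chi'>0$ on $(1,\infty)$ and $\chi(2)=2$. Define
$$\psi=\frac q{r^2}-\chi(r),\qquad Q=r^2\psi,\qquad E=\{Q>0\},\qquad\Sigma=\partial E,\qquad t=\operatorname{dist}(\cdot,\Sigma).$$
Then $\{\psi\ge-1/2\}\subset B_2$, and $\nabla\psi\ne0$ wherever $|\psi|<1$. Thus $\Sigma$ agrees with $\mathcal C$ in $B_1$ and is smooth away from $0$. On $B_3$ we have $t\le r$ and $|Q|\ge c\,tr$.

For small $\varepsilon>0$ we use the variable $y\in B_8$ defined by $x=\Phi(\varepsilon y)$, and we set
$$N=\{X\in\partial\Omega:\ y\in E\},\qquad\Gamma^*=\partial\Omega\setminus\overline N,\qquad V_0=\mathcal H^{d-1}(\Gamma^*).$$
Assertion (ii) of Theorem 1 holds by construction. Constants are independent of $\varepsilon$, except in Section 4.4 and in the last paragraph of Section 4.5. A bar over a quantity denotes its value at $\bar y$.

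**Lemma 7.** *For every measurable $A\subset B_3$,*
$$\iint_{A\times A}|y-\bar y|^{-9/2}\le C\int_At\,r^{1/4},\qquad\iint_{A\times A}(r+\bar r)^{-5}\le C\int_At.$$

*Proof.* The set $\{t\le s\}$ meets any ball of radius $\rho$ in a set of measure at most $Cs\rho^5$.

In the first integral, at the cost of a factor $2$, we restrict to $\bar t\,\bar r^{1/4}\le t\,r^{1/4}$. For fixed $y$, the shell $\bar r\simeq\rho$ then contributes at most $C\,t\,r^{1/4}\rho^{-1/4}\rho^{1/2}$. In the second integral we restrict to $\bar t\,\bar r\le tr$, and the shell contributes at most $C\,tr\rho^4(r+\rho)^{-5}$. Summing over dyadic $\rho\le3$ proves both bounds. ∎

**The rescaled kernel.** Put
$$k_\varepsilon(y,\bar y)=\varepsilon^5k(\Phi(\varepsilon y),\Phi(\varepsilon\bar y)),\qquad\omega_\varepsilon(y)=b(\Phi(\varepsilon y))\det D\Phi(\varepsilon y).$$
The surface measure becomes $c_d\varepsilon^6\omega_\varepsilon\,dy$, and
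$$G\mathbf 1_N=\varepsilon\Pi_\varepsilon,\qquad\Pi_\varepsilon(y)=\int_Ek_\varepsilon(y,\bar y)\,\bar\omega_\varepsilon\,d\bar y.$$
We include the value $\varepsilon=0$ by setting $k_0=K$ and $\omega_0=1$.

Let $\delta=\varepsilon^\gamma$ and $e=k_\varepsilon\bar\omega_\varepsilon-K$. On $B_4\times B_4$, the chain rule together with (2.2) and (4.4) gives
$$|\omega_\varepsilon-1|\le C\delta,\qquad|e|\le C\delta(r+\bar r)^\gamma|y-\bar y|^{-5},\tag{4.5}$$
$$|(\partial_y+\partial_{\bar y})^\alpha\partial_y^{\alpha'}e|\le C\delta\,r^{\gamma-|\alpha|}|y-\bar y|^{-5-|\alpha'|}.\tag{4.6}$$
Estimate (4.6) holds when $|y-\bar y|\le r/2$. For $\alpha=0$ it holds whenever $\bar r\le2r$. Near the diagonal, one obtains it by writing $\Phi(\varepsilon y)-\Phi(\varepsilon\bar y)=\varepsilon(I+M)(y-\bar y)$, where $\partial^\alpha M=O(\delta r^{\gamma-|\alpha|})$.

When $\bar r\ge2r$, we have instead
$$\big|\nabla_y^j\big(e(y,\bar y)+e(-y,\bar y)\big)\big|\le C\delta\,r^{2-j}\,\bar r^{\gamma-7},\qquad j=1,2.\tag{4.7}$$
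Here one also uses that $\Phi$ is odd, and that the even parts of $k(\cdot,\bar x)$ and $K(\cdot-\bar x)$ have zero gradient at the origin.

**Normalising the potential.** Fix a unit vector $\mathbf e\in\mathcal C$. For an invariant function $w$ on $\Sigma$, define
$$\mathcal Ew(y)=\zeta_0(y)\,w(r\mathbf e)+\zeta_1(y)\,w(\mathrm{pr}_\Sigma\,y).$$
The cut-off $\zeta_0$ is radial, is supported in $B_1$, and equals $1$ on $B_{1/2}$. The cut-off $\zeta_1$ is invariant, vanishes on $B_{1/2}$, and is supported in a thin neighbourhood of $\Sigma$ where the nearest-point projection $\mathrm{pr}_\Sigma$ is smooth. We require $\zeta_0+\zeta_1=1$ on $\Sigma$, so that $\mathcal Ew$ extends $w$. The function
$$v_\varepsilon=\Pi_\varepsilon-\mathcal E\Pi_\varepsilon$$
then vanishes on $\Sigma$.

**Proposition 8.** *For small $\varepsilon$, we have $\|\mathcal E\Pi_\varepsilon\|_{C^{1+\gamma}}+\|v_\varepsilon\|_{C^\gamma(B_3)}\le C$. Moreover, if $a\ge0$ is bounded and vanishes outside $B_3\cap\{\pm\psi>0\}$, then*
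$$\iint\min(a,\bar a)\,k_\varepsilon\,\omega_\varepsilon\bar\omega_\varepsilon\le\int a\,\big(\pm2\omega_\varepsilon v_\varepsilon-ct+Ct\,r^{1/4}\big).\tag{4.8}$$

*Proof.* **Step 1: a regularised potential.** Fix a small $\mu>0$. Let $\kappa(y,\bar y)\in[0,1]$ be a smooth function of $|y-\bar y|^2/(r^2+\bar r^2)$ that equals $1$ near the diagonal and is supported in $\{|y-\bar y|\le\mu r\}$. On $B_3$, define
$$W_\varepsilon(y)=\int\Big(\kappa\,\mathbf 1_{\{\bar\psi>\psi\}}+(1-\kappa)\,\mathbf 1_{\{\bar\psi>0\}}\Big)k_\varepsilon\bar\omega_\varepsilon\,d\bar y.$$
Then $W_\varepsilon=\Pi_\varepsilon$ on $\Sigma$. We claim that $W=W_\varepsilon-W_0$ satisfies $|W(0)|\le C\delta$ and
$$|W-W(0)|\le C\delta r^{1+\gamma}\ \text{ on }B_3,\qquad|\nabla^jW|\le C\delta r^{1+\gamma-j}\ \text{ on }\{t<\mu r\},\quad j=1,2.\tag{4.9}$$

The bound on $W(0)$ follows from (4.5). For the term $\int_E(1-\kappa)e$, differentiate under the integral sign. Use (4.6) where $\bar r\le2r$. Where $\bar r>2r$, use (4.7), together with $E=-E$ and $e(-y,-\bar y)=e(y,\bar y)$. This gives the derivative bounds for this term on all of $B_3\setminus\{0\}$.

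The term containing $\kappa$ is $O(\delta r^{1+\gamma})$ by (4.5). Near a point where $t<\mu r$, rescale by $r$ and choose coordinates whose first component is $\psi$. These charts have uniform bounds, and they preserve the form of (4.6). The term then becomes $\int_{\{h_1>0\}}\tilde e(y,y+h)\,dh$, where $\tilde e$ includes $\kappa$ and the Jacobian. Differentiation in $y$ applies $\partial_y+\partial_{\bar y}$ to $\tilde e$, which leaves the singularity integrable. This proves (4.9).

The same argument applies to $W_0$, with $(\delta,\gamma)$ replaced by $(1,0)$. In addition, $2\Pi_0-v_{\mathcal C}$ is smooth and even in $B_1$, since $2\cdot\mathbf 1_E-\sigma=1$ there. As $v_{\mathcal C}$ vanishes on $\mathcal C$, the function $\mathcal E\Pi_0$ is smooth in $B_{1/2}$ and of class $C^2$ everywhere.

It follows that $\|\mathcal E\Pi_\varepsilon\|_{C^{1+\gamma}}\le C$ and that, on $B_3$,
$$|W_0-\mathcal EW_0|\le Ct,\qquad|W-\mathcal EW|\le C\delta t.\tag{4.10}$$
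For $t<\mu r/2$, these bounds follow by integrating the gradient from the nearest point of $\Sigma$. Elsewhere they follow by comparison with the value at $0$. Also, $2v_0-v_{\mathcal C}$ is smooth and even in $B_{1/2}$ and vanishes on $\mathcal C$, so
$$|2v_0-v_{\mathcal C}|\le Ctr\quad\text{in }B_{1/2}.\tag{4.11}$$
The $C^\gamma$ bound on $\Pi_\varepsilon$, and hence on $v_\varepsilon$, follows from $|\nabla_x^jk|\le C|x-\bar x|^{-5-j}$ for $j=0,1$.

**Step 2: the calibration identity.** For $A\subset B_3\cap\{\pm\psi>0\}$, let
$$\mathcal D_\varepsilon(A)=\pm2\int_A\omega_\varepsilon v_\varepsilon-\iint_{A\times A}k_\varepsilon\omega_\varepsilon\bar\omega_\varepsilon.$$
On $A$ we have
$$\pm(\Pi_\varepsilon-W_\varepsilon)=\int_{\{0<\pm\bar\psi<\pm\psi\}}\kappa\,k_\varepsilon\bar\omega_\varepsilon\,d\bar y.$$
The level sets of $\psi$ are negligible and $\kappa k_\varepsilon$ is symmetric. Therefore $\mathcal D_\varepsilon=\mathcal P_\varepsilon+\mathcal N_\varepsilon$, where
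$$\mathcal P_\varepsilon(A)=2\iint_{\{y\in A,\ \bar y\notin A,\ 0<\pm\bar\psi<\pm\psi\}}\kappa\,k_\varepsilon\omega_\varepsilon\bar\omega_\varepsilon\ge0,$$
$$\mathcal N_\varepsilon(A)=\pm2\int_A\omega_\varepsilon(W_\varepsilon-\mathcal EW_\varepsilon)-\iint_{A\times A}(1-\kappa)k_\varepsilon\omega_\varepsilon\bar\omega_\varepsilon.$$

By (4.5), $\mathcal P_\varepsilon\ge(1-C\delta)\mathcal P_0$. Since $(1-\kappa)K\le C(r+\bar r)^{-5}$, Lemma 7 and (4.10) give $|\mathcal N_0|\le C\int_At$ and $|\mathcal N_\varepsilon-\mathcal N_0|\le C\delta\int_At$. Hence
$$\mathcal D_0(A)\ge-C\int_At,\qquad\mathcal D_\varepsilon(A)\ge(1-C\delta)\mathcal D_0(A)-C\delta\int_At.\tag{4.12}$$

**Step 3: localisation.** Extend $\mathcal D_\varepsilon$ to non-negative functions by $\mathcal D_\varepsilon(a)=\int_0^\infty\mathcal D_\varepsilon(\{a>s\})\,ds$. Let $\zeta\in[0,1]$ be a cut-off supported in $B_{1/2}$ and equal to $1$ on $B_{1/4}$. By (2.3),
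$$\mathcal D_0(A)=\mathcal D_0(\zeta\mathbf 1_A)+\mathcal D_0((1-\zeta)\mathbf 1_A)-\iint_{A\times A}|\zeta-\bar\zeta|\,K.$$
We bound the first term by Proposition 5 and (4.11), the second by (4.12), and the third by Lemma 7. This gives
$$\mathcal D_0(A)\ge\int_At\Big(\frac1{250}-Cr^{1/4}\Big).$$
For small $\varepsilon$, (4.12) gives the same bound for $\mathcal D_\varepsilon$ with different constants. Formula (2.3) then yields (4.8). ∎

### 4.3. A state with a positive datum

Let $H_1$ be the Newtonian potential in $\mathbb R^6$ of a smooth radial density that is positive on $\{5<r<8\}$ and zero elsewhere. Normalise it so that $H_1=1$ on $B_5$. Then $H_1<1$ for $r>5$, and $rH_1'\ge-4H_1$. On $\overline\Omega$, set
$$H(X)=\tfrac9{10}+\tfrac1{10}H_1(x/\varepsilon).$$
This function is superharmonic, and $\partial_\nu H+H\ge1/2$ on $\partial\Omega$.

Let $\zeta\ge0$ be a radial cut-off in $y$, equal to $1$ on $B_6$ and supported in $B_7$. For a small $\eta>0$, define on $\partial\Omega$
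$$u^\sharp=H+\eta\,\zeta Q+G\mathbf 1_N-\varepsilon\,\mathcal E\Pi_\varepsilon.$$

**Lemma 9.** *We can fix $\eta>0$ so that, for all small $\varepsilon$, we have $3/4\le u^\sharp\le5/4$ and $(\Lambda+\mathbf 1_{\Gamma^*})u^\sharp\ge1/2$, and*
$$u^\sharp=1+\eta Q+\varepsilon v_\varepsilon\ \text{ on }\{y\in B_3\},\qquad u^\sharp\le1-c\ \text{ elsewhere}.\tag{4.13}$$

*Proof.* Integrating the kernel bound gives $0\le G\mathbf 1_N\le C\varepsilon$ on $\partial\Omega$. We have $Q\le-9$ for $r\ge3$, and $H\le1-c$ outside $\{y\in B_6\}$. The assertions about the values of $u^\sharp$ follow.

Put $m_\varepsilon(X)=\varepsilon^6(\varepsilon+|x|)^{-7}$, and note that
$$\int_S(\varepsilon+|X-Y|)^{-d}\,d\mathcal H^{d-7}(Y)\simeq(\varepsilon+|x|)^{-7}.$$
If $P$ is the Poisson kernel of the ball, then
$$(\Lambda+1)H(X)=\partial_\nu H(X)+H(X)+\int_\Omega P(Z,X)(-\Delta H)(Z)\,dZ\ge\tfrac12+c\,m_\varepsilon(X).$$
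For the last inequality, keep only the points $Z$ with $\varepsilon\le1-|Z|\le2\varepsilon$ whose $x$-component has norm between $6\varepsilon$ and $7\varepsilon$. At such points, $-\Delta H\ge c\varepsilon^{-2}$ and $P\ge c\varepsilon|Z-X|^{-d}$.

On the other hand, if $w\in C^{3/2}$ is supported in $B_8$, then (2.1) gives
$$\big|(\Lambda+1)[w(x/\varepsilon)]\big|\le C\|w\|_{C^{3/2}}\,m_\varepsilon.$$
By (4.4) and Proposition 8, this applies to $\eta\zeta Q-\varepsilon\mathcal E\Pi_\varepsilon$, with norm at most $C(\eta+\varepsilon)$. Since $\mathbf 1_N\le C\varepsilon m_\varepsilon$, we obtain
$$(\Lambda+\mathbf 1_{\Gamma^*})u^\sharp=(\Lambda+1)(H+\eta\zeta Q-\varepsilon\mathcal E\Pi_\varepsilon)+\mathbf 1_N(1-u^\sharp)\ge\tfrac12+(c-C\eta-C\varepsilon)m_\varepsilon.$$
It suffices to choose $\eta$ small, and then $\varepsilon$ small. ∎

### 4.4. Making the datum smooth

In this subsection $\varepsilon$ is fixed. Define
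$$Tu=u-G(\mathbf 1_Nu),\qquad\text{so that}\qquad(\Lambda+1)Tu=(\Lambda+\mathbf 1_{\Gamma^*})u.$$

**Proposition 10.** *For every $\tau>0$ there is an invariant function $u$ such that*
$$u=1\ \text{ on }\partial N,\qquad Tu\in C^\infty(\partial\Omega),\qquad\|u-u^\sharp\|_{C^{3/2}(\partial\Omega)}\le\tau.$$

*Proof.* A smooth function or vector field on $\partial\Omega\setminus S$ is called *temperate* if each of its derivatives is bounded by a power of $1/|x|$. Let $\mathcal V$ be the set of temperate vector fields $Z$ that are supported in $\{|\psi|\le1/2\}$ and satisfy $Z\psi=0$.

Let $\mathcal T^s$ be the set of invariant $w\in C^s(\partial\Omega)$ with the following property. For all $Z_1,\dots,Z_n\in\mathcal V$, the $C^s$ norm of $Z_1\cdots Z_nw$ on $\{|x|\ge\rho\}$ is bounded by a power of $1/\rho$. For $s=0$ we use $L^\infty$. We first prove three facts.

**(a)** *The operator $G$ maps $\mathcal T^0$ to $\mathcal T^\gamma$, and $\mathcal T^{k+\gamma}$ to $\mathcal T^{k+1+\gamma}$ for every integer $k\ge0$.*

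Let $\zeta_\rho$ vanish for $|x|\le\rho/4$ and equal $1$ for $|x|\ge\rho/2$. On $\{|x|\ge\rho\}$, the derivatives of $G((1-\zeta_\rho)w)$ are controlled by the off-diagonal bounds on the kernel. For $G(\zeta_\rho w)$, commute the smooth fields $\zeta_\rho Z_i$ with $G$. The iterated commutators have order $-1$, and their norms grow at most like powers of $1/\rho$.

**(b)** *Let $\mathcal R\in(W^{1,p'}(\Omega))^*$ be flat, and let $Y$ solve $\int_\Omega\nabla Y\cdot\nabla\varphi+\int_{\partial\Omega}Y\varphi=\mathcal R(\varphi)$ for all $\varphi$. Then $Y$ is the sum of a smooth function and a flat function. In particular, so is $Gw$ when $w$ is bounded and flat.*

Decompose $\mathcal R=\sum\mathcal R_i$ by a partition of unity, with $\mathcal R_i$ supported at distance comparable to $2^{-i}$ from $S$. Since $p>d$, the corresponding solutions satisfy $\|Y_i\|_\infty=O(2^{-in})$ for all $n$. Within distance $c2^{-i}$ of $S$, the function $Y_i$ solves the homogeneous problem. After decreasing $c$, each of its derivatives is therefore $O(2^{-in})$ there.

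Let $\zeta_i$ be a cut-off supported in this region and equal to $1$ within distance $c2^{-i-1}$ of $S$. Then $\sum\zeta_iY_i$ is smooth and $\sum(1-\zeta_i)Y_i$ is flat.

**(c)** *Let $\phi\in\mathcal T^{k+\gamma}$ be the sum of a smooth function and a flat function. Then there is a flat $w\in\mathcal T^{k+\gamma}$ such that $\phi-w$ is smooth and all derivatives of $w$ of order at most $k$ vanish on $\partial N$. Moreover, $\mathbf 1_Nw\in\mathcal T^{k+\gamma}$, and $\|w\|_{C^{k+1/2}}$ can be made arbitrarily small.*

After subtracting a smooth invariant function, we may assume that $\phi$ is flat. The flow of $\nabla_y\psi/|\nabla_y\psi|^2$ gives coordinates $(P,\psi)$ on $\{|\psi|<1/2\}$, with $P\in\partial N\setminus S$. These coordinates and their inverse are temperate.

For $i\le k$, let $\phi_i(P)=\partial_\psi^i\phi(P,0)$. By the definition of $\mathcal T^{k+\gamma}$, these functions are smooth and temperate. They are flat, by interpolation between the $L^\infty$ and $C^{k+\gamma}$ bounds for $\phi$. A second interpolation shows that all their derivatives are flat. Thus, if $\zeta$ is a cut-off equal to $1$ near $0$ and supported in $(-1/2,1/2)$, the function
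$$\zeta(\psi)\sum_{i\le k}\phi_i(P)\,\frac{\psi^i}{i!}$$
extends by zero to a smooth, flat, invariant function on $\partial\Omega$. Subtracting it from $\phi$ gives a function $w$ with the required vanishing.

The part of $w$ cut off within distance $\rho$ of $\partial N$ has $C^{k+1/2}$ norm $O(\rho^{1/4})$. Mollifying and averaging the rest, we see that $w$ is a $C^{k+1/2}$ limit of smooth invariant functions that vanish near $\partial N$. Subtracting one of them makes $w$ as small as we wish.

Finally, fields in $\mathcal V$ differentiate only in $P$. They therefore commute with multiplication by $\mathbf 1_N$, and they preserve the order of vanishing on $\partial N\setminus S$. Hence $\mathbf 1_Nw\in\mathcal T^{k+\gamma}$.

**The improvement step.** Call an invariant $u\in C^\gamma$ *$k$-good* if $u=1$ on $\partial N$, if $Tu\in\mathcal T^{k+\gamma}$, and if $Tu$ is the sum of a smooth function and a flat function. Let $u$ be $k$-good, and let $w$ be given by (c) for $\phi=Tu$. Then
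$$T(u-w)=(Tu-w)+G(\mathbf 1_Nw).$$
By (a) and (b), $u-w$ is $(k+1)$-good.

**Initialisation.** Take $U$ from Proposition 6, and a cut-off $\zeta$ supported in $[0,1)$ and equal to $1$ near $0$. Transport $1+\zeta(R/\varepsilon)(U-1)$ by $\Phi$ and extend it by $1$. This gives a function $\tilde U\in W^{1,p}(\Omega)$, whose trace $u_0$ equals $1$ on $\partial N$.

Where $r<1$, each field in $\mathcal V$ is a temperate combination of $r\partial_r$ and generators of the symmetry group. By Proposition 6(1), $u_0\in\mathcal T^\gamma$. Then $\mathbf 1_Nu_0\in\mathcal T^0$, and (a) gives $Tu_0\in\mathcal T^\gamma$. Furthermore, $Tu_0$ is the trace of the solution in (b) with datum
$$\mathcal R(\varphi)=\int_\Omega\nabla\tilde U\cdot\nabla\varphi+\int_{\Gamma^*}\tilde U\varphi.$$
After averaging $\varphi$ over $O(d-6)$, Proposition 6(3) shows that this functional is flat. Thus $u_0$ is $0$-good, and one improvement step gives a $1$-good function $\tilde u_1$.

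**Matching with $u^\sharp$.** A $C^\gamma$ function that vanishes on $\partial N$ remains $C^\gamma$ after multiplication by $\mathbf 1_N$. Hence
$$Tu^\sharp=H+\eta\zeta Q-\varepsilon\mathcal E\Pi_\varepsilon-G(\mathbf 1_N(u^\sharp-1))\in C^{1+\gamma},$$
$$u^\sharp-\tilde u_1=T(u^\sharp-\tilde u_1)+G(\mathbf 1_N(u^\sharp-\tilde u_1))\in C^{1+\gamma}.$$
The difference $u^\sharp-\tilde u_1$ vanishes on $\partial N$, and its gradient vanishes on $S$ by invariance.

We can therefore approximate it in $C^{3/2}$, within $\tau/2$, by a smooth invariant $\varphi$ that vanishes on $\partial N$ and near $S$. To do so, cut off near $S$, mollify and average, and subtract the extension $\mathcal E$ of the resulting trace. The function $\mathbf 1_N\varphi$ is flat and belongs to $\mathcal T^\gamma$. Thus $u_1=\tilde u_1+\varphi$ is $1$-good, and $\|u_1-u^\sharp\|_{C^{3/2}}\le\tau/2$.

**Passing to the limit.** Normalise the Hölder norms so that they increase with the exponent. Apply the improvement step repeatedly, with
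$$u_{k+1}=u_k-w_k,\qquad\|w_k\|_{C^{k+1/2}}\le2^{-k-1}\tau.$$
The limit $u$ equals $1$ on $\partial N$ and satisfies $\|u-u^\sharp\|_{C^{3/2}}\le\tau$. For each $k$, the function $u-u_k$ belongs to $C^{k+1/2}$, and its derivatives of order at most $k$ vanish on $\partial N$. Therefore $Tu=Tu_k+T(u-u_k)\in C^{k+1/2}$ for every $k$. ∎

### 4.5. Conclusion of the proof

Apply Proposition 10 with $\tau=\varepsilon$, and set $\beta^*=\mathbf 1_{\Gamma^*}$. The datum $g=(\Lambda+\beta^*)u$ is smooth. By Lemma 9, $g\ge1/2-C\varepsilon>0$. Let $f$ be the source given by Lemma 2.

Let $\beta\in\mathcal B(\partial\Omega)$ and $h=\beta-\beta^*$. We have $G_\beta g=u-G_\beta(hu)$ and $\int h=0$. This gives the exact identity
$$\mathcal F(\beta^*)-\mathcal F(\beta)=\int_{\partial\Omega}h\,(u^2-1)-\langle hu,G_\beta(hu)\rangle.\tag{4.14}$$
Write $h=h_+-h_--h_\infty$, where all three functions take values in $[0,1]$. Here $h_+$ is carried by $N$, $h_-$ by $\{y\in B_3\}\setminus N$, and $h_\infty$ by the rest of $\partial\Omega$.

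**The distant part.** Both $\int(1-\beta)$ and $\int|h|$ are $O(\varepsilon^6)$. Hence Lemma 4 applies, and $\|G_\beta|h|\|_\infty\le C\varepsilon^{6/(d-1)}$. The quadratic terms in (4.14) that involve $h_\infty$ are thus at most $C\varepsilon^{6/(d-1)}\int h_\infty$ in modulus. By (4.13), the corresponding linear term is at least $c\int h_\infty$.

The cross term between $h_+$ and $h_-$ has a favourable sign, because $G_\beta\ge0$ and $u>0$. For small $\varepsilon$, we conclude that
$$\mathcal F(\beta^*)-\mathcal F(\beta)\ge c\int h_\infty+\sum_\pm\Big(\pm\int h_\pm(u^2-1)-\langle h_\pm u,G_\beta(h_\pm u)\rangle\Big).\tag{4.15}$$

**The part near the interface.** Fix a sign, and let $a(y)$ be the average of $h_\pm$ over $O(d-6)$. On $B_3$, the function $u$ is bounded in $C^\gamma$ and
$$u=1+\eta Q+\varepsilon v_\varepsilon+O(\varepsilon^2t),\qquad|(u-1)v_\varepsilon|\le Ct^{3/2}\le Ct\,r^{1/4}.\tag{4.16}$$
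Multiplying $u-1$ by $u+1$ and using $|Q|\ge c\,tr$, we get
$$\pm\int h_\pm(u^2-1)\ge c_d\varepsilon^6\int a\,\big(c\,tr\pm2\varepsilon\omega_\varepsilon v_\varepsilon-C\varepsilon\,t\,r^{1/4}-C\varepsilon^2t\big).\tag{4.17}$$

For the quadratic term we use Lemmas 4 and 3. The average of $|X-Y|^{3-d}$ over an $O(d-6)$-orbit is at most $C|x-\bar x|^{-4}$, so
$$\langle h_\pm u,G_\beta(h_\pm u)\rangle\le c_d\varepsilon^7\iint\min(a,\bar a)\,u\bar u\,\big(k_\varepsilon\omega_\varepsilon\bar\omega_\varepsilon+C\varepsilon|y-\bar y|^{-4}\big).$$
The Hölder bound on $u$ gives
$$\min(a,\bar a)\,u\bar u\le\min(au^2,\bar a\bar u^2)+C\min(a,\bar a)\,|y-\bar y|^{1/2}.$$
We apply (4.8) to $au^2$, and we bound the remainders by Lemma 7 and (2.3). Using (4.16) once more,
$$\langle h_\pm u,G_\beta(h_\pm u)\rangle\le c_d\varepsilon^7\int a\,\big(\pm2\omega_\varepsilon v_\varepsilon-ct+Ct\,r^{1/4}\big).\tag{4.18}$$

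When we subtract (4.18) from (4.17), the terms containing $v_\varepsilon$ cancel. The remainder is at least
$$c_d\varepsilon^6\int a\,t\,\big(cr+c\varepsilon-C\varepsilon r^{1/4}-C\varepsilon^2\big).$$
By Young's inequality, $Cr^{1/4}\le c/2+C'r$. For small $\varepsilon$, the expression in parentheses is therefore at least $c\varepsilon/4$ throughout $B_3$.

**The quadratic estimate.** Fix such an $\varepsilon$. By (4.15), every $\beta\in\mathcal B(\partial\Omega)$ satisfies
$$\mathcal F(\beta^*)-\mathcal F(\beta)\ge c\int_{\partial\Omega}|h|\operatorname{dist}(\cdot,\partial\Gamma^*).$$
The set $\{\operatorname{dist}(\cdot,\partial\Gamma^*)\le s\}$ has measure at most $Cs$, and $|h|\le1$. So the last integral is at least $s(\|h\|_{L^1}-Cs)$ for every $s>0$. Choosing $s=\|h\|_{L^1}/(2C)$ proves assertion (i) and completes the proof of Theorem 1. ∎

## Appendix A. Proofs of the results stated in Section 2

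*Proof of Lemma 2.* Choose $0<c<\min g$, and let $\tilde g$ be the harmonic extension of $g-c$. Set $W_1=\frac12(1-|X|^2)\tilde g$. For some $s_0>0$, $|\nabla W_1|$ is bounded below on $\{W_1\le s_0\}$.

Let $\zeta$ be a smooth non-increasing cut-off with $\zeta(0)=1$, supported in $[0,s_0)$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(s)=e^{-Ms}\zeta(s)$. For large $M$,
$$-\Delta\Theta(W_1)\ge\Theta'(W_1)\big(M|\nabla W_1|^2-\Delta W_1\big)\ge0.$$
Put $W=\Theta(W_1)+\frac c2(1-|X|^2)$ and $f=-\Delta W$. Then $f$ is smooth and $f\ge cd>0$. On $\partial\Omega$ we have $W=0$ and $-\partial_\nu W=g$.

It follows that $u_\beta-W$ is the harmonic extension of $G_\beta g$. Green's formula gives $\mathcal F(\beta)=\int_\Omega fW+\langle g,G_\beta g\rangle$. ∎

*Proof of Lemma 3.* On the set $\{a(X)\le a(Y)\}$, bound $h(Y)$ by $1$. The function $X\mapsto\int_{\{a(Y)\ge a(X)\}}\mathcal K(X,Y)\,dY$ is invariant under the group, so $h(X)$ may then be replaced by $a(X)$. On the complementary set, exchange the roles of $X$ and $Y$. ∎

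*Proof of Lemma 4.* The kernel bound gives $\|G(1-\beta)\|_\infty\le C\|1-\beta\|_{L^1}^{1/(d-1)}\le1/2$. Hence
$$G_\beta=\sum_{n\ge0}\big(G\,(1-\beta)\big)^nG.$$
The kernel of the $n$-th term is non-negative and is at most that of $G^{n+1}$. For $1\le n\le d$ it is therefore $O(|X-Y|^{3-d})$, and for $n=d$ it is bounded. Each further factor $G(1-\beta)$ divides its supremum by at least $2$. ∎

## References

1. M. Allen, M. Smit Vega Garcia, *The fractional unstable obstacle problem*, arXiv:1811.12497.
2. J. Andersson, G. S. Weiss, *Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem*, J. Differential Equations 228 (2006).
3. A. Baernstein II, B. A. Taylor, *Spherical rearrangements, subharmonic functions, and ∗-functions in n-space*, Duke Math. J. 43 (1976).
4. E. Bombieri, E. De Giorgi, E. Giusti, *Minimal cones and the Bernstein problem*, Invent. Math. 7 (1969).
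5. X. Cabré, *Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory*, Ann. Mat. Pura Appl. 199 (2020).
6. L. Caffarelli, R. Hardt, L. Simon, *Minimal surfaces with isolated singularities*, Manuscripta Math. 48 (1984).
7. S. Chanillo, C. E. Kenig, T. To, *Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$*, J. Funct. Anal. 255 (2008).
8. M. del Pino, J. Wei, *Minimality of the Simons cone and entire minimal graphs for the fractional perimeter*, arXiv:2612.00928.
9. S. Dipierro, M. Novaga, E. Valdinoci, R. Villa, *Minimality of the Simons cone for radial non-local perimeters via spherical area imbalance at every scale*, arXiv:2612.48323.
10. L. Ferreri, I. Mazari-Fouquer, R. Prunier, *Unstable free boundary problems in optimal control theory: existence and regularity*, arXiv:2605.00694.
11. R. Hardt, L. Simon, *Area minimizing hypersurfaces with isolated singularities*, J. Reine Angew. Math. 362 (1985).
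12. I. W. Herbst, *Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$*, Comm. Math. Phys. 53 (1977).
13. V. A. Kondrat'ev, *Boundary value problems for elliptic equations in domains with conical or angular points*, Trudy Moskov. Mat. Obšč. 16 (1967).
14. I. Mazari, Y. Privat, *Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients*, arXiv:2110.05930.
15. R. Monneau, G. S. Weiss, *An unstable elliptic free boundary problem arising in solid combustion*, Duke Math. J. 136 (2007).
16. M. Novaga, E. Paolini, *Fractional minimality of the Simons cone for $s$ close to 1*, arXiv:2611.32338.
17. V. Pagliari, *Halfspaces minimise nonlocal perimeter: a proof via calibrations*, Ann. Mat. Pura Appl. 199 (2020).
18. G. Palatucci, *A singular Lawson cone minimizing the fractional perimeter in dimension seven*, arXiv:2611.33496.
19. N. Smale, *Singular homologically area minimizing surfaces of codimension one in Riemannian manifolds*, Invent. Math. 135 (1999).
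20. E. M. Stein, G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.
21. M. E. Taylor, *Partial Differential Equations*, vols. II and III (Chapters 7 and 13), Springer, second edition, 2011.
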